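# Exact completion on desingularized bounded-rank matrix sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The desingularization of Khrulkov and Oseledets replaces the variety of $n\times m$ matrices of rank at most $r$ by a vector bundle of rank $nr$ over a Grassmannian. In experiments it completes a matrix correctly even when $r$ overestimates the rank, although exact fits are then not unique. We prove this for a parameter-free gradient flow started from a random subspace, and we determine how large $r$ may be. For sampling rates between about $\min(n,m)^{-1/3}$ and $1/2$ there is a sharp transition at $nr$ observations. This number is the rank of the bundle, and it can be far below the dimension of the variety. For small $r$, a nearly linear number of observations suffices. None of the hypotheses involves the singular values of the matrix.

**Key words.** low-rank matrices, desingularization, matrix completion, rank overestimation, gradient flow

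**AMS subject classifications.** 15A83, 65F55, 90C26

## 1. Introduction

In matrix completion the rank is rarely known, so the misfit is minimized over the variety $\mathcal M_{\le r}$ with $r$ larger than necessary. The true matrix $M$ is then a singular point of the variety. It is not even a locally unique minimizer, since changing one unobserved entry gives another one. Khrulkov and Oseledets [7] proposed to optimize over a desingularization of $\mathcal M_{\le r}$, in order to obtain methods that are insensitive to small singular values. In their last experiment the resulting method finds $M$ under rank overestimation, while a fixed-rank method fits the data with a wrong matrix. We prove that the desingularization does select $M$, and we find where this stops. The method we analyze fits the data by least squares in each fibre of the bundle and follows the gradient on the base.

The results are the following.

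- The flow converges exactly to $M$ from a random start, without regularization, early stopping or resampling. The sampling conditions do not depend on the condition number or on the accuracy (Theorem 2.1).
- For sampling rates above $\min(n,m)^{-1/3}$, up to factors polynomial in the true rank, the coherence and $\log(n+m)$, it succeeds with $(1+\eta)nr$ observations and fails with $(1-\eta)nr$ (sections 2.2 and 4).
- At lower sampling rates, $\max(n,m)$ times a polynomial in $r$, the coherence and $\log(n+m)$ observations suffice (section 5).
- The limit is a nondegenerate minimum in the sense of Morse–Bott. Hence recovery carries over to gradient descent with a small step and, after scaling the data, to the gradient flow in the metric of [7] (section 6).

We do not obtain the sharp constant for sparser samples, and the step size and scaling in section 6 are not quantified.

### 1.1. Idea of the proof

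A point of the desingularization over $M$ records some spare directions in addition to the row space of $M$. When these directions are generic, there are no wrong fits nearby. A random start makes them generic, and we show that they stay so. They move at a speed proportional to the squared error, and a determinant identity bounds the time integral of the squared error independently of the singular values. The difficulty is that the initial overlap with $M$ is small, so the flow strongly amplifies sampling errors.

## 2. Matrix completion via the desingularization

### 2.1. $2\times2$ matrices

Take $n=m=2$, $r=1$ and $M=0$, and observe the diagonal. On the cone $x_{11}x_{22}=x_{12}x_{21}$ the exact fits form the $x_{12}$-axis and the $x_{21}$-axis, so $M$ is not isolated among them.

On the desingularization we write $A=\ell v^\top$ with $\|v\|=1$, and the misfit is $(\ell_1v_1)^2+(\ell_2v_2)^2$. The vertex has become the circle $\ell=0$, which the two axes meet only where $v$ is a coordinate direction. Near any other point of this circle the only exact fit is $M$. Two observations suffice, although the cone has dimension three.

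### 2.2. General construction and the recovery threshold

The desingularization consists of the pairs $(A,Y)$, where $Y\subset\mathbb R^m$ is a subspace of dimension $m-r$ and $AY=0$. If $V\in\mathbb R^{m\times r}$ is an orthonormal basis of $Y^\perp$, the fibre over $Y$ is $\{LV^\top: L\in\mathbb R^{n\times r}\}$.

We write $X_i$ for the $i$th row of $X$, $\|X\|$ for the Frobenius norm and $\|X\|_2$ for the spectral norm. Let
$$M=U\Sigma W^\top,\qquad \Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_s),\qquad 1\le s\le r<m,$$
be the compact SVD of a fixed matrix of rank $s$. Assume $\|U_i\|^2\le\mu s/n$ and $\|W_j\|^2\le \mu s/m$ for all $i,j$.

Each position belongs to the sample $\Omega$ independently with probability $p$. Let $P_i$ be the coordinate projector of $\mathbb R^m$ onto the positions observed in row $i$. Put
$$F(A)=\frac1{2\theta}\sum_{(i,j)\in\Omega}(A_{ij}-M_{ij})^2,\qquad f(V)=\min_L F(LV^\top).$$
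The constant $\theta>0$ only sets the unit of time.

Where all $P_iV$ have rank $r$, the minimizer $L$ is unique and $f$ is smooth. With $A=LV^\top$ and $R=-\nabla F(A)$ we have $RV=0$, and the gradient flow of $f$ on the Grassmannian is
$$\dot V=R^\top L. \tag{2.1}$$
We take $V(0)$ uniformly distributed among orthonormal frames and independent of $\Omega$. Let $N=n+m$ and $0<\eta\le1/2$.

**Theorem 2.1.** *There is an absolute constant $c$ with the following property. Suppose that one of the following holds.*

(A) *We have $p\le\frac12$, $\;r\le(1-\eta)pm$ and $p^2r\min(1,n/m)\ge q^c$, where $q=\mu s\log N/\eta$. In this case put $\theta=(pm-r)/(m-r)$.*

(B) *We have $p\min(n,m)\ge q^c$, where $q=\mu r\log N/\eta$. In this case put $\theta=p$.*

*Then, with probability at least $1-\eta$, the flow (2.1) exists for all $t\ge0$, the frame $V(t)$ converges, and*
$$\|A(t)-M\|\le q^c\max_l\,\sigma_l\exp(-\sigma_l^2t/q^c)\qquad\text{for all }t\ge0 .$$

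The proof occupies sections 3–5. The upper bound on $r$ in (A) is sharp.

**Proposition 2.2.** *Let $r\ge(1+\eta)pm$. With probability at least $1-ne^{-\eta^2r/5}$, the function $f$ vanishes near $V(0)$ and the fibre over $V(0)$ does not contain $M$. Moreover, every point of the desingularization over $M$ is a limit of exact fits different from $M$.*

*Proof.* By Chernoff's inequality, with the stated probability every row has fewer than $r$ observations. Almost surely any $r$ rows of $V(0)$ are independent, so the data can be interpolated over $V(0)$ and over all nearby frames. The distance from $M$ to the initial fibre is $\|M(I-V(0)V(0)^\top)\|$. It is almost surely positive, and its mean square is $(1-r/m)\|M\|^2$. Finally, $P_iV$ has a kernel for every $V$, and adding a kernel vector to $L_i$ changes $A$ but not $F$. ∎

**Corollary 2.3.** *There is an absolute constant $c'>0$ with the following property. Fix $\eta$, let $n=m$ be large, and suppose that $\mu s\le n^{c'}$ and $n^{-c'}\le p\le\frac12$. For each $r$ with $s\le r\le(1-\eta)pn$, the flow recovers $M$ with probability at least $1-\eta$. For $(1+\eta)pn\le r<n$, it fails with probability tending to one.*

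*Proof.* Let $q$ be as in (A). If $p^2r\ge q^c$, apply (A). Otherwise $\mu r\log N/\eta\le q^{c+1}/p^2$, and (B) applies when $c'$ is small. The last claim is Proposition 2.2. ∎

Near the threshold, (A) only asks that $p^3\min(n,m)$ exceed a power of $q$. The number of observations is then about $nr$, whereas $\dim\mathcal M_{\le r}=(n+m-r)r$ for $r\le n$. The ratio is about one half for square matrices with $r\ll n$, and about $n/m$ for $r\le n\ll m$. Condition (A) even allows $r\ge n$, where the rank bound imposes no constraint on $A$.

## 3. Gradient flow

### 3.1. Conventions

Let $Q=c_0q$, where $c_0$ is a large absolute constant. We write $a\lesssim b$ if $a\le Q^kb$ for an absolute constant $k$, and $\tilde O(b)$ for a quantity of norm $\lesssim b$. We put $\delta=Q^{-k_1}$. None of the exponents $k$ depends on $k_1$, which is chosen after them, and $c$ is chosen last. Thus $\tilde O(\delta)$ is smaller than any power of $1/Q$ that we need.

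Besides the scalar Bernstein inequality and concentration on the sphere, we use three standard facts.

- Consider independent centered $d_1\times d_2$ matrices $X^{(i)}$ with $\|X^{(i)}\|_2\le a$, such that $\sum\mathbb EX^{(i)}X^{(i)\top}$ and $\sum\mathbb EX^{(i)\top}X^{(i)}$ have spectral norm at most $v$. Then $\|\sum X^{(i)}\|_2\ge u$ with probability at most $(d_1+d_2)\exp(-u^2/(2v+2au/3))$ [18].
- The singular values of a standard Gaussian $k\times l$ matrix, $k\ge l$, lie within $\sqrt l+u$ of $\sqrt k$ with probability at least $1-2e^{-u^2/2}$ [19]. For $k=l$, the smallest one is below $u/\sqrt l$ with probability at most $2.35u$ [16].
- If two sets of orthonormal $m\times r$ frames, $r<m$, are at Frobenius distance $u$, then one of them has measure at most $\exp(-(m-2)u^2/96)$. This follows from concentration on $SO(m)$ [13, Theorem 5.17].

Put $\nu=\sqrt{r/m}$ and $\nu_0=\sigma_{\min}(W^\top V(0))$. Write $V(0)=G(G^\top G)^{-1/2}$ with $G$ Gaussian. Apply the second fact to $G$, and to $W^\top G$ if $r\ge Q^3$ or to a square submatrix of $W^\top G$ otherwise. With probability at least $1-\eta/2$ this gives
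$$\nu\lesssim\nu_0,\qquad\text{and in particular }\nu_0\ge1/m. \tag{3.1}$$
All other exceptional events below have total probability $O(1/N)\le\eta/2$.

### 3.2. Equations for the error

Define
$$S=W^\top V,\qquad B=(I-VV^\top)W\Sigma=W\Sigma-VS^\top\Sigma,\qquad D=L-MV .$$
Then $A-M=DV^\top-UB^\top$, so $\|A-M\|^2=\|D\|^2+\|B\|^2$. Since $L=U\Sigma S+D$, the flow reads
$$\dot V=K\Sigma S+C,\qquad K=R^\top U,\qquad C=R^\top D. \tag{3.2}$$
Put $\Xi=K-B$. The columns of $B$, $K$, $\Xi$ and $C$ are orthogonal to $V$.

Let $\Pi^{(i)}=P_i-(P_iV)(P_iV)^\dagger$ and $\Phi^{(i)}=(P_iV)^\dagger B$. Solving the least squares problem row by row gives
$$D_i=U_i\Phi^{(i)\top},\qquad K=\frac1\theta\sum_i\Pi^{(i)}BU_i^\top U_i,\qquad C=\frac1\theta\sum_i\Pi^{(i)}BU_i^\top U_i\Phi^{(i)\top}. \tag{3.3}$$
These formulas define $D,K,\Xi,C$ for any *pair* $(V,B)$, by which we mean that $V^\top V=I$ and $V^\top B=0$. The first three are linear in $B$, and $C$ is quadratic.

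Along the flow we have
$$\Gamma:=B^\top B=\Sigma W^\top B=\Sigma^2-\Sigma SS^\top\Sigma,\qquad 2f=\langle R,M-A\rangle=\langle K,B\rangle. \tag{3.4}$$
Differentiating $B$ gives $\dot B=-\dot VS^\top\Sigma-V\dot V^\top B$, that is,
$$\dot B=-K\Sigma^2+K\Gamma-CS^\top\Sigma-V\dot V^\top B,\qquad V\dot V^\top=(W\Sigma-B)K^\top+VC^\top. \tag{3.5}$$

### 3.3. An envelope for the error

Put $\Lambda=Q^5$ and
$$\rho(t)=\max_l\sigma_le^{-\sigma_l^2t/\Lambda}.$$
The function $\rho$ is decreasing and consists of at most $s$ exponential pieces. Whatever the singular values are,
$$\int_0^\infty\rho^2\,dt\le s\Lambda/2\lesssim1 .$$

Call the index $l$ *settled* at time $t$ if $\sigma_l^2t\ge\Lambda$. If $l$ is not settled, then $\sigma_l\le3\rho$. If it is settled, then $\sigma e^{-\sigma^2t/\Lambda}$ decreases for $\sigma\ge\sigma_l$, and therefore $\rho\le\sigma_l$ and $-\dot\rho/\rho\le\sigma_l^2/\Lambda$. Differential inequalities are understood almost everywhere.

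**Lemma 3.1.** *Let $y_1,\dots,y_s\ge0$ be Lipschitz on $[0,T]$, and let $k\in\{1,2,3\}$. Suppose that $y_l\le a\rho^k$ while $l$ is not settled, and that afterwards*
$$\dot y_l\le\sigma_l^2\big(-y_l+\tfrac12\max_jy_j+a\rho^k\big).$$
*Then $y_l\le4a\rho^k$ on $[0,T]$.*

*Proof.* Let $z_l=y_l/\rho^k$, and let $z$ be the maximum of all $z_l$ on $[0,T]$. For settled $l$ we have $\dot z_l\le\sigma_l^2(-\frac34z_l+\frac12z+a)$. Hence $z\le\frac23z+\frac43a$. ∎

For the rest of this section we assume that the flow exists on $[0,T]$ and satisfies there
$$\|B\|\lesssim\rho,\qquad\|\Xi\|\lesssim\delta\rho,\qquad\|C\|\lesssim\delta\rho^2. \tag{3.6}$$
If in addition $t\|B\|^2\le Q$, then
$$\|B\|\le Q^{-2}\sigma_l,\qquad\|K\|\le2Q^{-2}\sigma_l\qquad\text{for settled }l. \tag{3.7}$$

### 3.4. Escape from saddle points

**Proposition 3.2.** *Assume (3.1) and (3.6). Suppose that for all $t\le T$ and $x\in\mathbb R^r$*
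$$\|W^\top C(t)x\|\le g(t)\Big(\nu_0\|x\|+\max_{u\le t}\|S(u)x\|\Big),\qquad\text{where }\int_0^Tg\lesssim\delta. \tag{3.8}$$
*Then on $[0,T]$ the matrix $S$ has a continuous right inverse $Z$ with $\|Z\|\lesssim1/\nu_0$, and*
$$t\|B\|^2\le Q/2,\qquad\|B\|\le3\sqrt s\,\rho .$$

*Proof.* Define $Z$ by
$$\dot Z=(S^\top-Z)\Sigma^2-Z\Theta,\qquad\Theta=W^\top\Xi\Sigma+W^\top CZ,\qquad Z(0)=S(0)^\dagger .$$
We have $\dot S=W^\top K\Sigma S+W^\top C$ and $W^\top B\Sigma=(I-SS^\top)\Sigma^2$. Therefore $E=SZ-I$ satisfies $\dot E=W^\top K\Sigma E-E(\Sigma^2+\Theta)$, and $SZ=I$ as long as $Z$ exists. Put $\psi=\|W^\top CZ\|$, and consider the maximal interval on which $Z$ exists and $\int_0^t\psi\le1/s$.

Fix $u$ in this interval. For $t\ge u$ write $Z(t)=Z(u)\Upsilon(t)+X(t)$, where
$$\dot\Upsilon=-\Upsilon(\Sigma^2+\Theta),\quad\Upsilon(u)=I,\qquad\dot X=(S^\top-X)\Sigma^2-X\Theta,\quad X(u)=0 .$$
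Every row $y$ of $\Upsilon$ satisfies
$$\tfrac12\tfrac d{dt}\|y\|^2\le-\|y\Sigma\|^2+\|\Xi\|\|y\|\|y\Sigma\|+\psi\|y\|^2\le\big(\tfrac14\|\Xi\|^2+\psi\big)\|y\|^2,$$
so $\|\Upsilon\|\lesssim1$. Let $h$ be the largest norm of a column of $X$, attained in column $l$. When $h\ge2$,
$$\dot h\le\sigma_l^2(1-h)+\sqrt s\,h\,(\sigma_l\|\Xi\|+\psi)\le h\big(\tfrac s2\|\Xi\|^2+\sqrt s\,\psi\big).$$
Hence $h\le2e^2$. It follows that $\|Z(t)\|\lesssim1/\nu_0$ and that $\|S(u)Z(t)\|\lesssim1$ for all $u\le t$. Applying (3.8) to the columns of $Z(t)$ gives $\psi\lesssim g$. Thus $\int\psi\lesssim\delta$, and the interval is all of $[0,T]$.

Since $SZ=I$, we have $(Z^\top Z)^{-1}=S\,Z(Z^\top Z)^{-1}Z^\top S^\top\preceq SS^\top\preceq I$. Consequently
$$\tfrac12\tfrac d{dt}\log\det Z^\top Z=\operatorname{tr}\big((Z^\top Z)^{-1}\Sigma^2\big)-\operatorname{tr}\Sigma^2-\operatorname{tr}\Theta\le-\|B\|^2-\operatorname{tr}\Theta .$$
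Here $|\operatorname{tr}\Theta|\le|\langle B,\Xi\rangle|+\sqrt s\,\psi$, which has integral $\tilde O(\delta)$. As $\det Z^\top Z\ge1$, we obtain
$$\int_0^T\|B\|^2\le s\log m+\tilde O(\delta).$$
By (3.4), $2f=\|B\|^2+\tilde O(\delta\rho^2)$. Both $f$ and $\rho$ are nonincreasing, so $t\|B\|^2\le s\log m+\tilde O(\delta)\le Q/2$.

Finally, $\|Be_l\|\le\sigma_l\le3\rho$ until $l$ is settled. Afterwards we take the inner product of column $l$ of (3.5) with $Be_l$. The term $V\dot V^\top B$ drops out, and (3.7) gives
$$\tfrac d{dt}\|Be_l\|\le\sigma_l^2\big(-\tfrac12\|Be_l\|+\tilde O(\delta\rho)\big).$$
So the bound $\|Be_l\|\le3\rho$ persists. ∎

### 3.5. Motion of the spare directions

**Lemma 3.3.** *Assume (3.6) and $t\|B\|^2\le Q$. Let $E$ be a constant matrix with $EW=0$, and suppose that $\|E\Xi\|\le h\rho$ and $\|EC\|\le h\rho^2$ on $[0,T]$. Then*
$$\|EV\|\le\|EV(0)\|+\tilde O(h),\qquad\|EB\|\le\big(12\sqrt s\,\|EV(0)\|+\tilde O(h)\big)\rho .$$

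*Proof.* Since $EB=-EVS^\top\Sigma$, equation (3.2) gives
$$\tfrac12\tfrac d{dt}\|EV\|^2=-\langle EB,EB+E\Xi\rangle+\langle EV,EC\rangle\le\big(\tfrac14h^2+h\|EV\|\big)\rho^2 .$$
Thus $(\|EV\|^2+h^2)^{1/2}$ has derivative at most $2h\rho^2$, which proves the first bound.

Let $y=\max_{[0,T]}\|EV\|$ and $y_l=\|EBe_l\|$. Before $l$ is settled, $y_l\le\sigma_ly\le3y\rho$. By (3.5),
$$E\dot B=-EK\Sigma^2+EK\Gamma+EBK^\top B-ECS^\top\Sigma-EVC^\top B .$$
For settled $l$, this and (3.7) yield
$$\dot y_l\le\sigma_l^2\big(-y_l+3Q^{-4}\|EB\|+\tilde O(h+\delta y)\rho\big).$$
Apply Lemma 3.1 with $a=3y+\tilde O(h)$. ∎

## 4. Recovery up to the threshold

In this section we prove case (A). Put
$$d=pm,\qquad\varepsilon=(p\min(n,m))^{-1/2},\qquad\lambda=\delta\nu .$$
The hypotheses imply $\nu\le\sqrt p$ and $\varepsilon\le\delta\lambda\sqrt p$. In particular
$$1/d\le\sqrt r/d\le\varepsilon\nu/\sqrt p\le\lambda^2. \tag{4.1}$$

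### 4.1. Typical rows

Let $\mathcal S=\operatorname{span}(V(0),W)$. Let $H$ be an orthonormal basis of $\operatorname{span}V(0)\cap(\operatorname{span}W)^\perp$, and let $\mathcal Z$ be the orthogonal complement of $H$ in $\mathcal S$. Almost surely $H$ has $r-s$ columns and $\dim\mathcal Z=2s$. By rotation invariance, $\mathcal Z$ is the sum of $\operatorname{span}W$ and a uniformly random $s$-dimensional subspace orthogonal to it. Given $\mathcal Z$, the span of $H$ is uniformly distributed in $\mathcal Z^\perp$.

A *reference pair* is a pair $(\bar V,\bar B)$ such that $\bar V=[\bar V',H]$, the columns of $\bar V'$ and $\bar B$ lie in $\mathcal Z$, and $\|\bar B\|\le Q$. The matrices $\bar V',\bar B$ depend on $O(s^2)$ parameters. Fix an $N^{-10}$-net of them, chosen as a function of $\mathcal Z$, with $\exp\tilde O(1)$ elements.

For $\omega\subset\{1,\dots,m\}$, define $P_\omega$, $\Pi$ and $\Phi$ as for a row observed on $\omega$. A bar denotes their values at a reference pair. Call $\omega$ *typical* if
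$$\sqrt p\,\|x\|\lesssim\|P_\omega x\|\lesssim\sqrt p\,\|x\|\qquad\text{for all }x\in\mathcal S, \tag{4.2}$$
and if, for all pairs of the net and all $j\in\omega$,
$$\sqrt{1-\bar\Pi_{jj}}=\sqrt{r/d}+\tilde O(d^{-1/2}),\qquad\|(\bar\Pi\bar B)_j\|\lesssim m^{-1/2},\qquad\|\bar\Phi\|\lesssim\nu/\sqrt p. \tag{4.3}$$

**Lemma 4.1.** *With probability at least $1-N^{-20}$ over $V(0)$, a Bernoulli$(p)$ set $\omega$ is typical with conditional probability at least $1-N^{-20}$.*

*Proof.* By Markov's inequality it suffices to bound the joint failure probability by $N^{-40}$. Each concentration bound below can be given a failure probability $\exp(-Q^k)$, with any fixed $k$, so union bounds over $j$ and the net are allowed.

An orthonormal basis of $\mathcal Z$ has rows of norm $\tilde O(m^{-1/2})$. By Bernstein's inequality, $|\omega|=d+\tilde O(\sqrt d)$, and the compression of $P_\omega$ to $\mathcal Z$ is $p(I+\tilde O(d^{-1/2}))$.

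Write $x\in\mathcal S$ as $m^{-1/2}Ga+Wb$, with $G$ as in section 3.1. After projecting away $P_\omega W$, the matrix $P_\omega G$ is standard Gaussian of size $(|\omega|-s)\times r$. Its smallest singular value is at least $\eta\sqrt d/4$, and $\|P_\omega G\|_2\le3\sqrt d$. So $\|P_\omega x\|$ is comparable to $\sqrt p(\|a\|+\|b\|)$ up to powers of $Q$. In the same way $\|x\|$ is comparable to $\|a\|+\|b\|$. This proves (4.2).

Now condition on $\mathcal Z$ and $\omega$. The orthogonal maps that act only on $\mathbb R^\omega\cap\mathcal Z^\perp$ fix $\mathcal Z$, commute with $P_\omega$ and preserve the law of $\operatorname{span}H$. Split $e_j=e'+e''$ with $e'\in P_\omega\mathcal Z$ and $e''\in\mathbb R^\omega\cap\mathcal Z^\perp$. Then $\|e'\|\lesssim d^{-1/2}$. By invariance, we may treat the direction of $e''$ as uniform on a sphere of dimension $|\omega|-2s-1$ and independent of $\bar\Pi$. The projector $P_\omega-\bar\Pi$ has rank $r$, and $\|\bar\Pi\bar B\|\lesssim\sqrt p$. Concentration on the sphere gives the first two claims in (4.3).

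Finally, $\|H^\top P_\omega\bar B\|\lesssim\nu\|P_\omega\bar B\|\lesssim\nu\sqrt p$ because $H$ is uniform. Also $\|\bar V'^\top P_\omega\bar B\|\lesssim p/\sqrt d\le\nu\sqrt p$ because $\bar V'^\top\bar B=0$. Together with (4.2), these bounds give the third claim. ∎

### 4.2. Estimation of the gradient

Let $P_{\mathcal S}^\perp$ be the projector onto $\mathcal S^\perp$.

**Proposition 4.2.** *With probability $1-O(N^{-2})$, the following holds for every pair $(V,B)$ such that*
$$\|B\|\le Q,\qquad\|(I-VV^\top)H\|+\frac{\|P^\perp_{\mathcal S}V\|+\|P^\perp_{\mathcal S}B\|}{\sqrt p}\le\lambda. \tag{4.4}$$
*Each $P_iV$ has rank $r$ and $\|(P_iV)^\dagger\|_2\lesssim p^{-1/2}$, and*
$$\|D\|\lesssim1,\qquad\|\Xi\|\lesssim\delta\lambda\sqrt p,\qquad\|C\|\lesssim\delta\lambda\nu .$$

*Proof.* Fix $V(0)$ as in Lemma 4.1. We may assume that all rows of $\Omega$ are typical and that every column has at most $2pn$ observations. In expectations we set all quantities to zero on atypical sets. The identities below then hold up to errors $N^{-10}\le\lambda^2$, which we omit.

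*Step 1: a nearby reference pair.* Let $P=VV^\top$. By (4.4), $P=HH^\top+P_{\mathcal Z}PP_{\mathcal Z}+\tilde O(\lambda)$. Rounding the eigenvalues of $P_{\mathcal Z}PP_{\mathcal Z}$ to $0$ or $1$ gives a projector $P'$ of rank $s$ with $P=HH^\top+P'+\tilde O(\lambda)$. Also $B=(P_{\mathcal Z}-P')B+\tilde O(\lambda)$.

Rotating the columns of $V$ does not change the norms in the statement. After such a rotation, there is therefore a pair in the net for which $X=(V-\bar V,B-\bar B)$ has norm $\tilde O(\lambda)$. By (4.2) and (4.4),
$$\|P_\omega X\|\lesssim\lambda\sqrt p\qquad\text{for typical }\omega .$$
On the segment between the two pairs, $P_\omega V/\sqrt p$ has full column rank, and both it and its pseudoinverse have spectral norm $\tilde O(1)$. Hence $\Pi$ and $\Phi$, as functions of $(P_\omega V,P_\omega B)/\sqrt p$, have first and second derivatives $\tilde O(1)$ in the Frobenius norm. These bounds do not depend on $r$. In particular $\|\Phi\|\lesssim1$, $\|D\|\lesssim1$, and
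$$\|\Pi-\bar\Pi\|\lesssim\lambda,\qquad\|\Pi B-\bar\Pi\bar B\|\lesssim\lambda\sqrt p. \tag{4.5}$$

*Step 2: the means for a fixed pair.* Since $\sum U_i^\top U_i=I$, we have $\mathbb EK=\theta^{-1}\mathbb E[\Pi B]$ and $\mathbb EC=\theta^{-1}\mathbb E[\Pi B\Phi^\top]$. If the nonzero rows of a random matrix $Y$ lie in $\omega$, then the Cauchy–Schwarz inequality, applied row by row, gives
$$\|\mathbb EY\|\le\sqrt p\,\sup\|Y\|. \tag{4.6}$$

Let $\Delta=B-V\Phi$, so that $\Pi B=P_\omega\Delta$. For a fixed $j$, let the superscripts $+$ and $-$ refer to $\omega\cup\{j\}$ and $\omega\setminus\{j\}$. The Sherman–Morrison formula gives
$$\Delta_j^+=\Pi^+_{jj}\Delta_j^-,\qquad\Phi^+-\Phi^-=(V^\top P_{\omega^+}V)^{-1}V_j^\top\Delta_j^- .$$
Put $\gamma=1-r/d\ge\eta$. The choice of $\theta$ means that $p/\theta=p+(1-p)/\gamma$. Conditioning on whether $j\in\omega$, we find
$$\mathbb EK-\mathbb E\Delta=\frac{1-p}p\,\mathbb E[\Theta\Pi B],\qquad\Theta=\operatorname{diag}\big(\gamma^{-1}-\Pi_{jj}^{-1}\big)_{j\in\omega}.$$
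By (4.3) and (4.5), $\Theta$ is the sum of a diagonal matrix of spectral norm $\tilde O(\sqrt r/d)$ and a diagonal matrix of Frobenius norm $\tilde O(\lambda)$. Using the row bound in (4.3) and then (4.1), we get
$$\|\Theta\Pi B\|\lesssim\sqrt p\,\sqrt r/d+\lambda m^{-1/2}+\lambda^2\sqrt p\lesssim\lambda^2\sqrt p .$$
So (4.6) gives $\mathbb E\Xi+V\,\mathbb E\Phi=\tilde O(\lambda^2)$. The two terms are orthogonal, and therefore
$$\|\mathbb E\Xi\|+\|\mathbb E\Phi\|\lesssim\lambda^2 .$$

The same conditioning gives
$$\mathbb EC-\mathbb E[\Delta\Phi^\top]=\frac{1-p}p\,\mathbb E[\Theta\Pi B\Phi^\top+Y],$$
where $Y_j=\Pi_{jj}^{-2}\|\Delta_j\|^2\,V_j(V^\top P_\omega V)^{-1}$ for $j\in\omega$, and the other rows of $Y$ vanish. By (4.3) and (4.5),
$$\|V_j(V^\top P_\omega V)^{-1}\|\lesssim\sqrt{(1-\Pi_{jj})/p}\lesssim\nu/p,\qquad\Big(\sum_{j\in\omega}\|\Delta_j\|^4\Big)^{1/2}\lesssim p\,(d^{-1/2}+\lambda^2).$$
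Thus $\|Y\|\lesssim\lambda^2\sqrt p$, and $\mathbb EC=\mathbb E[\Delta\Phi^\top]+\tilde O(\lambda^2)$. Multiplying by $I-VV^\top$, we obtain
$$\mathbb EC=B\,\mathbb E\Phi^\top+\tilde O(\lambda^2)=\tilde O(\lambda^2).$$

*Step 3: fluctuations, uniformly in the pair.* Expand the centered sums in (3.3) around the reference pair.

The constant terms are sums of $n$ independent matrices. Their norms are $\tilde O(1/(n\sqrt p))$ for $K$, and smaller by a factor $\nu/\sqrt p$ for $C$, by (4.3). Bernstein's inequality for the vectorized summands bounds these sums by $\tilde O(\varepsilon)$ and $\tilde O(\varepsilon\nu/\sqrt p)$ respectively.

The derivative of the $i$th summand is a linear operator of norm $\tilde O(1/(np))$. It reads and writes only the rows selected by $P_i$. Since $\mathbb EP_i=pI$, the variance parameter of the sum of these operators is $\tilde O(1/(np))$. By the matrix Bernstein inequality, the centered sum has operator norm $\tilde O(\varepsilon)$. These bounds hold simultaneously on the net, so the linear terms are $\tilde O(\varepsilon\lambda)$ for all $X$.

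The $i$th remainder has norm $\tilde O(\lambda^2/(n\sqrt p))$ and is supported on the rows selected by $P_i$. Each row index is used at most $2pn$ times, so the sum of the remainders is $\tilde O(\lambda^2)$. Its mean obeys the same bound by (4.6).

Altogether $\|\Xi\|\lesssim\varepsilon+\lambda^2\lesssim\delta\lambda\sqrt p$ and $\|C\|\lesssim\lambda^2=\delta\lambda\nu$. ∎

### 4.3. Proof of Theorem 2.1 in case (A)

The pair $(V,B/\rho)$ satisfies (4.4) strictly at time zero. Suppose that it satisfies (4.4) on $[0,T]$. Proposition 4.2 gives (3.6). Together with (3.1), it also gives (3.8) with $g=\tilde O(\delta\lambda\rho^2)$. By Proposition 3.2, $\|B\|\le3\sqrt s\rho<Q\rho$. Lemma 3.3 with $E=P_{\mathcal S}^\perp$ gives
$$\|P_{\mathcal S}^\perp V\|+\|P_{\mathcal S}^\perp B\|/\rho\lesssim\delta\lambda\sqrt p .$$

To control $H$, take $Z$ from Proposition 3.2 and solve
$$\dot X=-ZW^\top CX,\qquad X(0)=V(0)^\top H.$$
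Then $\frac d{dt}(SX)=W^\top K\Sigma\,SX$ and $S(0)X(0)=0$, so $SX=0$. It follows that
$$\tfrac d{dt}(VX)=(I-VZW^\top)CX .$$
Since $\int(1+\|Z\|)\|C\|\lesssim\delta\lambda$, we have $\|X\|_2\le2$ and
$$\|(I-VV^\top)H\|\le\|VX-H\|\lesssim\delta\lambda.$$

Thus (4.4) holds strictly at time $T$. While (4.4) holds, $V$ stays in a compact set on which $f$ is smooth. By continuity, the flow exists and satisfies (4.4) for all time. Hence $\|A-M\|\lesssim\rho$. Also $\|\dot V\|\lesssim\|M\|_2\,\rho$ is integrable, so $V$ converges. ∎

## 5. Recovery from sparse samples

We now prove case (B). Here Frobenius estimates no longer control individual rows, and $\|C\|/\rho^2$ can be much larger than the initial overlap $\nu_0$. We handle both problems by recording $S$ at a small number of times. Trajectories with the same record are close to each other, and there are few possible records.

### 5.1. Basic estimates

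For a matrix $X$ with $k$ rows, put $|X|=\sqrt k\max_i\|X_i\|\ge\|X\|$. Let $J_{ij}=p^{-1}\mathbf 1_{(i,j)\in\Omega}-1$. Call $\Omega$ *regular* if every column has at most $2pn$ observations and
$$\|J\|_2\le\delta\sqrt{nm},\qquad\Big\|\sum_iJ_{ij}U_i^\top U_i\Big\|_2\le\delta\quad\text{for all }j .$$
By the facts in section 3.1, with probability $1-O(1/N)$ the sample is regular and $|V(0)|\le Q$.

For a pair $\Psi=[V,B]$ put $G_i(\Psi)=\sum_jJ_{ij}\Psi_j^\top\Psi_j$. We will compare two pairs, or two flows, and write $\partial X=X'-X$. Their samples are regular, and they either coincide or differ in one row. We put $\beta=0$ in the first case and $\beta=\delta/\sqrt n$ in the second.

**Lemma 5.1.** *For pairs with $|\Psi|\lesssim1$ and $\max_i\|G_i(\Psi)\|_2\lesssim\delta$,*
$$|D|+|\Xi|+|C|\lesssim\delta,\qquad\|\partial\Xi\|+\|\partial C\|\lesssim\delta\|\partial\Psi\|+\beta .$$

*Proof.* In terms of the blocks of $G_i(\Psi)$,
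$$D_i=U_iG_i^{BV}(I+G_i^{VV})^{-1},$$
$$\Xi_j=B_j\sum_iJ_{ij}U_i^\top U_i-V_j\sum_i(1+J_{ij})D_i^\top U_i,$$
$$C_j=\sum_i(1+J_{ij})(B_jU_i^\top-V_jD_i^\top)D_i .$$
The first claim follows from $\sum_i(1+J_{ij})\le2n$.

For a fixed sample and any two matrices with $|\Psi|,|\Psi'|\lesssim1$,
$$\sum_i\|G_i(\Psi')-G_i(\Psi)\|^2\le\|J\|_2^2\sum_j\|\partial(\Psi_j^\top\Psi_j)\|^2\lesssim\delta^2n\|\partial\Psi\|^2. \tag{5.1}$$
A row in which the samples differ contributes $\tilde O(\delta/\sqrt n)$ to $\partial D$. Hence $\|\partial D\|\lesssim\delta\|\partial\Psi\|+\beta$.

Now take differences in the formulas for $\Xi$ and $C$. The terms containing $\partial\Psi$ are $\tilde O(\delta\|\partial\Psi\|)$. The terms containing $\partial D$ are $\tilde O(\|\partial D\|)$, because the matrix $(1+J_{ij})$ has spectral norm at most $2\sqrt{nm}$. The terms containing the single nonzero row of $\partial J$ are $\tilde O(\|\partial J\|_2/(n\sqrt m))=\tilde O(\beta)$. ∎

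Along the flow we put $\Psi=[V,B/\rho]$. The flow is *good* on $[0,T]$ if $\Omega$ is regular, $|V(0)|\le Q$, and for all $t\le T$
$$|\Psi|\le Q^2,\qquad\max_i\|G_i(\Psi)\|_2\le\delta,\qquad t\|B\|^2\le Q. \tag{5.2}$$
A good flow stays in a compact set on which $f$ is smooth. By Lemma 5.1 it satisfies (3.6) and (3.7). If the flow is good at time zero, let $\tau$ be the supremum of all such $T$.

**Lemma 5.2.** *A good flow satisfies $\|K\Sigma\|+\|\dot V\|\lesssim\rho^2$ and $\|\dot B\|\lesssim\rho^3$.*

*Proof.* Let $v$ and $b$ be the maxima of $\|\dot V\|/\rho^2$ and $\|\dot B\|/\rho^3$ on $[0,T]$, and put $a=1+v+\delta b$. Apply Lemma 5.1 at two close times, with the same normalization of $B$. This gives $\|\dot\Xi\|\lesssim a\rho^3$ and $\|\dot C\|\lesssim a\rho^4$.

Put $w_l=(K\Sigma^2+CS^\top\Sigma)e_l$. By (3.5), $\dot Be_l=-w_l+\tilde O(a\rho^3)$. For settled $l$ we therefore have $\dot w_l=\sigma_l^2(-w_l+\tilde O(a\rho^3))$, and before that $w_l=\tilde O(\rho^3)$. Lemma 3.1 gives $\|w_l\|\lesssim a\rho^3$, so $b\lesssim a$. Moreover,
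$$\sigma_l\|Ke_l\|\lesssim\min\big(\sigma_l\rho,\;a\rho^3/\sigma_l+\rho^2\big)\lesssim\sqrt a\,\rho^2 .$$
By (3.2), $v\lesssim\sqrt a$. Hence $a\lesssim\sqrt a+\delta a$, which implies $a\lesssim1$. ∎

### 5.2. Stability

**Proposition 5.3.** *There is a finite set $\mathcal T\subset[0,\infty)$, depending only on $\Sigma$ and $Q$, with $\#\mathcal T\lesssim1$ and the following property. If two flows are good on $[0,T]$, then on this interval*
$$\|\partial\Psi\|\lesssim\|\partial V(0)\|+\zeta+\beta,\qquad\text{where }\zeta=\max_{u\in\mathcal T,\,u\le T}\|\partial S(u)\| .$$

*Proof.* Let $\xi=\max_{[0,T]}\|\partial V\|$ and $z=\xi+\beta$.

*Step 1: $\partial V$ controls $\partial B/\rho$.* Put $a=z+\delta\max_{[0,T]}\|\partial\Psi\|$. By Lemma 5.1, $\|\partial\Xi\|\lesssim a\rho$ and $\|\partial C\|\lesssim a\rho^2$. Rewrite (3.5) as
$$\dot B=-B\Sigma^2+2B\Gamma-W\Sigma(\Gamma+\Xi^\top B)+\big[-\Xi\Sigma^2+\Xi\Gamma+B\Xi^\top B-CS^\top\Sigma-VC^\top B\big].$$
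For settled $l$, take the difference of the $l$th columns for the two flows, and then its inner product with $\partial Be_l$. The difference coming from the bracket is $\tilde O(\sigma_l^2a\rho)$. By (3.7), $\|\partial(2B\Gamma)\|\le6Q^{-4}\sigma_l^2\|\partial B\|$. Since $\Sigma W^\top\partial B=\partial\Gamma$, the third term contributes
$$-\langle\partial\Gamma e_l,\;\partial\Gamma e_l+\partial(\Xi^\top B)e_l\rangle\le\tfrac14\|\partial(\Xi^\top B)\|^2\lesssim a^2\rho^4 .$$
Thus $y_l=\|\partial Be_l\|^2$ satisfies
$$\dot y_l\le\sigma_l^2\big(-y_l+\tfrac12\max_jy_j+\tilde O(a^2\rho^2)\big).$$
Before $l$ is settled, $y_l\le(2\sigma_l\xi)^2\lesssim a^2\rho^2$. Lemma 3.1 gives $\max\|\partial\Psi\|\lesssim a$, and hence $\max\|\partial\Psi\|\lesssim z$. By Lemma 5.1,
$$\|\partial B\|+\|\partial K\|\lesssim z\rho,\qquad\|\partial\Xi\|/\rho+\|\partial C\|/\rho^2\lesssim\delta\xi+\beta. \tag{5.3}$$

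*Step 2: $\partial V$ varies slowly.* Let $\kappa=Q^{-k_0}$, where the absolute constant $k_0$ is large compared with the exponents in this proof. Let $\mathcal T$ consist of zero, the break points of $\rho$, and the times at which $\int_0^t\rho^2$ is a multiple of $\kappa^2$. Then $\#\mathcal T\lesssim1$.

Fix $t\le T$, and let $u$ be the last point of $\mathcal T$ with $u\le t$. On $[u,t]$ the function $\rho$ is a single exponential, so
$$\rho(u)\int_u^t\rho\le2\int_u^t\rho^2\le2\kappa^2. \tag{5.4}$$
Let $S_*$ consist of the rows $l$ of $S'(u)$ for which $\sigma_l\ge\rho(u)/\kappa$. By (3.4), $S_*S_*^\top=I+\tilde O(\kappa^2)\succeq\frac12I$. Let $P_*$ be the projector onto $\ker S_*$.

We have $\frac d{dt}\Sigma S'=B'^\top\dot V'=\tilde O(\rho^3)$, so $\|\Sigma S'P_*\|\lesssim\rho(u)/\kappa$ on $[u,t]$. Multiply the identity
$$\partial\dot V=\partial K\,\Sigma S'+K\Sigma\,\partial S+\partial C \tag{5.5}$$
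by $P_*$ and integrate. By Lemma 5.2, (5.3) and (5.4), the matrix $\partial V\,P_*$ changes by $\tilde O(\kappa z)$ on $[u,t]$.

For the complementary part we use
$$\partial V\,S'^\top\Sigma=-\partial B-V\,\partial S^\top\Sigma. \tag{5.6}$$
The matrix $S'$ changes by $\tilde O(\kappa^2)$ on $[u,t]$. So (5.6) shows that $\|(I-VV^\top)\partial V\,S_*^\top\|\lesssim\kappa z$ throughout this interval. Moreover,
$$\tfrac d{dt}(V^\top\partial V)=\dot V^\top\partial V-\partial V^\top\dot V'=\tilde O(z\rho^2),$$
so $VV^\top\partial V$ changes by $\tilde O(\kappa^2z)$. Altogether $\|\partial V(t)-\partial V(u)\|\lesssim\kappa z$, and therefore
$$\|\partial S(t)\|\le\zeta+\tilde O(\kappa z). \tag{5.7}$$

*Step 3: an energy estimate.* Use (5.5), (5.6) and $V^\top\partial K=-\partial V^\top K'$ to obtain
$$\tfrac12\tfrac d{dt}\|\partial V\|^2=-\langle\partial B,\partial B+\partial\Xi\rangle+\langle\partial S^\top,\partial V^\top K'\Sigma\rangle+\langle\partial V,K\Sigma\,\partial S+\partial C\rangle .$$
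The first term is at most $\frac14\|\partial\Xi\|^2$. Integrating, and using Lemma 5.2, (5.3) and (5.7), we get
$$\xi^2\le\|\partial V(0)\|^2+\tilde O\big((\delta+\kappa)\xi^2+\xi(\zeta+\beta)+\beta^2\big).$$
The exponent hidden here does not depend on $k_0$, so the term with $\xi^2$ can be absorbed. This gives $\xi\lesssim\|\partial V(0)\|+\zeta+\beta$, and Step 1 finishes the proof. ∎

The *record* of a flow at time $t$ is the list of matrices $S(u)$, for $u\in\mathcal T$ with $u\le t$, with entries rounded to multiples of $N^{-4}$. There are $\exp\tilde O(1)$ possible records. Two flows with the same record have $\zeta\le N^{-3}$.

### 5.3. Leaving out one row

**Lemma 5.4.** *Fix $V(0)$ with $|V(0)|\le Q$. Except on an event of probability $1/N$, if $\Omega$ is regular then the flow is good at time zero, and either $\tau=\infty$ or $\max_i\|G_i(\Psi(\tau))\|_2<\delta$.*

*Proof.* For a fixed matrix $\Psi$ with $|\Psi|\le Q^2$, Bernstein's inequality applied to each entry gives
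$$\mathbb P\big(\|G_i(\Psi)\|_2>\delta/4\big)\le8r^2\exp(-pm\delta^2/Q^{k}) \tag{5.8}$$
with an absolute constant $k$. The matrix $\Psi(0)$ does not depend on $\Omega$ and satisfies $|\Psi(0)|\le3Q$. This proves the first claim.

Fix $i$, and condition on all other rows of $\Omega$. Consider the patterns of row $i$ for which the flow is good at time zero and $\tau<\infty$. Group them by their record at time $\tau$. In each group choose a pattern with the largest $\tau$, and denote its flow by $\Psi^\circ$ and its final time by $\tau^\circ$.

Collect the matrices $\Psi^\circ(u)$, where $u=\tau^\circ$ or $u<\tau^\circ$ is a time at which $\int_0^u\rho^2$ is a multiple of $N^{-2}$. Over all groups this gives $\exp\tilde O(1)$ matrices, and the family does not depend on the actual row $i$. By (5.8), with probability at least $1-N^{-3}$ all its members satisfy $\|G_i\|_2\le\delta/4$ for the actual row.

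Suppose that the actual flow has $\tau<\infty$, and let $\Psi^\circ$ represent its group. Both flows are good on $[0,\tau]$, so Proposition 5.3 gives
$$\|\Psi(\tau)-\Psi^\circ(\tau)\|\lesssim\delta/\sqrt n.$$
Let $u\ge\tau$ be the next collected time. By Lemma 5.2 and the monotonicity of $\rho$,
$$\Psi^\circ(\tau)=\Psi^\circ(u)\operatorname{diag}\big(I_r,\tfrac{\rho(u)}{\rho(\tau)}I_s\big)+\tilde O(N^{-2}).$$
The diagonal factor is a contraction. Hence (5.1) yields $\|G_i(\Psi(\tau))\|_2\le\delta/4+\tilde O(\delta^2)<\delta$. Take a union bound over $i$. ∎

### 5.4. A reflection argument

**Lemma 5.5.** *Fix a regular $\Omega$. Call $t$ exceptional if the flow is good on $[0,t]$ but the inequality*
$$\|W^\top C(t)x\|\lesssim\delta\rho(t)^2\Big(m^{-1/2}\|x\|+\max_{u\le t}\|S(u)x\|\Big) \tag{5.9}$$
*fails for some $x\in\mathbb R^r$. With probability at least $1-1/N$ over $V(0)$, the integral of $\rho^2$ over the exceptional times is at most $1/N$.*

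*Proof.* Fix $t$. Partition the initial frames whose flow is good on $[0,t]$ according to the record at time $t$ and the matrix $W^\top C(t)/\rho(t)^2$, rounded in the same way. There are $\exp\tilde O(1)$ cells. Discard the cells whose measure is less than $N^{-4}$ divided by the number of cells. Their total measure is at most $N^{-4}$.

Let $\mathcal C$ be a remaining cell, let $x$ be a unit vector, and put $O=I-2xx^\top$. The flow started at $V(0)O$ is $V(t)O$. It is also good, and its matrices $S$ and $C$ are multiplied on the right by $O$. The sets $\mathcal C$ and $\mathcal CO$ have the same measure, which is at least $\exp(-\tilde O(1))$. By concentration of measure, there are $V(0),\hat V(0)\in\mathcal C$ with
$$\|\hat V(0)O-V(0)\|\lesssim m^{-1/2}.$$

Compare the flows $V$ and $\hat VO$. For them $\beta=0$ and $\zeta\le2\max\|S(u)x\|+N^{-3}$, where the maximum is over $u\in\mathcal T$ with $u\le t$. Proposition 5.3 and Lemma 5.1 give
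$$\|\hat C(t)O-C(t)\|\lesssim\delta\rho(t)^2\big(m^{-1/2}+\max\|S(u)x\|\big).$$
On the other hand, $(\hat CO-C)x=-(\hat C+C)x$, and $W^\top\hat C(t)$ differs from $W^\top C(t)$ by at most $N^{-3}\rho(t)^2$. This proves (5.9) for $V$. Both sides of the resulting inequality are determined by the cell up to rounding, so (5.9) holds for every member of $\mathcal C$ and every $x$.

Thus each $t$ is exceptional with probability at most $N^{-4}$. Since $\int\rho^2\lesssim1$, Fubini's theorem and Markov's inequality complete the proof. ∎

### 5.5. Proof of Theorem 2.1 in case (B)

Work on the event where $\Omega$ is regular, $|V(0)|\le Q$, and (3.1) and the conclusions of Lemmas 5.4 and 5.5 hold. Suppose that $\tau<\infty$. Then the flow is good on $[0,\tau]$.

Condition (3.8) holds with $g=\tilde O(\delta\rho^2)$ at nonexceptional times. At exceptional times it holds with $g=\tilde O(\delta\sqrt m\rho^2)$, by (3.1) and (3.6). Hence $\int g\lesssim\delta$, and Proposition 3.2 gives $t\|B\|^2\le Q/2$ and $\|B\|\le3\sqrt s\rho$.

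Apply Lemma 3.3 with $E=\sqrt m\,e_j^\top(I-WW^\top)$. Here $\|EV(0)\|\le2Q$, and $h=\tilde O(\delta)$ by Lemma 5.1. Adding the components along $W$, for which $|W|\le Q$, we get $|\Psi|\le32\sqrt s\,Q<Q^2$.

Together with Lemma 5.4, this shows that all inequalities in (5.2) are strict at time $\tau$. The flow is therefore good beyond $\tau$, a contradiction. So $\tau=\infty$ and $\|A-M\|\lesssim\rho$. The frame $V$ converges by Lemma 5.2. ∎

## 6. Behavior near the limit

The points of the desingularization over $M$ correspond to the submanifold $\{\operatorname{span}V\supset\operatorname{span}W\}$ of the Grassmannian.

**Proposition 6.1.** *On the event of Theorem 2.1 the following hold.*

1. *Near $V(\infty)$, the zeros of $f$ are exactly the points of this submanifold, and the Hessian of $f$ is positive definite in the normal directions.*
2. *Gradient descent on $f$ from $V(0)$, with the polar retraction and any sufficiently small constant step, converges linearly and recovers $M$.*
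3. *For every sufficiently small $\alpha>0$, the gradient flow for the data $\alpha M$ in the metric of [7], started at the zero matrix over $V(0)$, recovers $\alpha M$.*

*Proof.* Let $V=V(\infty)$, and let $B\ne0$ satisfy $V^\top B=0$. In case (A), scale $B$ to have norm $\lambda\sqrt p/2$ and apply Proposition 4.2. In case (B), scale $B$ to be small and compare $(V,B)$ with $(V,0)$ in Lemma 5.1. Either way $\|\Xi\|\lesssim\delta\|B\|$, so $\langle K,B\rangle\ge\frac12\|B\|^2$. By (3.4) and continuity, $f\ge\frac18\|(I-VV^\top)W\Sigma\|^2$ near $V(\infty)$. This proves the first claim.

It follows that $\|\operatorname{grad}f\|^2$ is comparable to $f$ near $V(\infty)$. In that neighborhood, small gradient steps reduce $f$ geometrically and have total length $O(\sqrt f)$. So iterates that come sufficiently close to $V(\infty)$ stay in the neighborhood and converge linearly. For a small step they do come this close, because they approximate the flow on any finite time interval.

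For the third claim, divide $L$ by $\alpha$ and rescale time by $\alpha^2$. The gradient flow in the embedded metric of [7] becomes
$$\alpha^2\dot L=RV,\qquad\dot V=(I-VV^\top)R^\top L\,(I+\alpha^2L^\top L)^{-1},\qquad R=-\nabla F(LV^\top).$$
The fast equation is linear in $L$ and uniformly exponentially stable along the trajectory of (2.1). By Tikhonov's theorem [17], as $\alpha\to0$ the solution converges to that trajectory at each positive time.

The function $F$ is $f(V)$ plus a positive definite quadratic form in the deviation of $L$ from the least squares fit. Near the limit point we therefore have $\dot F\le-aF$ for some $a>0$, and $\|\dot V\|+\|L-MV\|=O(\sqrt F)$, uniformly in $\alpha\le1$. The same length argument applies. ∎

By [14], the first claim also gives local quadratic convergence of Newton's method with cubic regularization.

## 7. Related work

The desingularization was introduced into optimization in [7]. Rebjock and Boumal [15] developed its Riemannian geometry and proved convergence to stationary points, with fast local rates under nondegeneracy assumptions. Its robustness to rank overestimation in completion is observed numerically in [7, 15], and for tensors in [6]. Levin, Kileel and Boumal [9] showed that the projection to $\mathcal M_{\le r}$ is not open over singular points. This is the property that separates $M$ from the wrong fits.

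Eliminating $L$ is the classical variable projection approach. It is used with a kernel representation in [12] and on the Grassmannian in [1, 4]. The discontinuities of $f$ are discussed in [4], and Theorem 2.1 shows that a random trajectory avoids them.

For unregularized gradient descent in completion, Ma, Wang, Chi and Chen [10] treat known rank with a spectral start, and Kim and Chung [8] treat rank one with a small random start. The closest result is that of Ma and Fattahi [11], who allow an overestimated rank for positive semidefinite matrices. In that regime their error bound holds at a stopping time and is proportional to the size of the initial point. Their sampling rate grows with the condition number and with the required accuracy.

Exact convergence under rank overestimation is known in matrix sensing, through imbalanced factors [21] or an orthonormal factor [20]. There the restricted isometry property already makes the solution unique. Nuclear norm minimization [22] and Riemannian methods with a specially constructed start [2] need fewer observations than condition (B). Our results concern the unmodified flow, and to our knowledge no sharp threshold for rank overestimation was known for it or for comparable methods.

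Several tools above have predecessors. Zhang and Balzano [23] used the determinant of the overlap as a potential for Grassmannian descent. Computing an expected projector by rank-one updates is standard in random matrix theory; see [5] for sketching matrices. Lemma 5.4 is a form of the leave-one-out method of [10], with representatives of records in place of auxiliary sequences. Lemma 5.5 serves the same purpose as the random-sign sequences of Chen, Chi, Fan and Ma [3].
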